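\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{\mathsf{Var}}
\DeclareMathOperator{\cov}{\mathsf{Cov}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
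\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\title{The Exact Cost of Coupling First-Order Methods\\ to State Evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reeves showed that a Lipschitz first-order method on a Gaussian matrix can be coupled to its state evolution with a Euclidean error that stays bounded as the dimension grows. We find the limiting mean squared error of the best coupling. It is an integral of log-determinants of finite matrices, computed from the state evolution alone. The formula holds for every nondegenerate, delocalized Lipschitz method whose updates are row-separable or act on local neighborhoods, and for approximate message passing (AMP) with a class of dense non-separable denoisers. For row-separable methods we also treat single iterates, and show that no process with independent rows is asymptotically closer than state evolution. For AMP with a fixed odd nonlinearity the distance at odd times is elementary. Its growth is governed by the stability of the variance recursion, and it can be small when the Lipschitz constant is large.
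\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Gradient methods and approximate message passing (AMP) access a data matrix through matrix--vector products. A common model for them is the generalized first-order method \cite{CMW}
\begin{align}
x_t = A f_t(x_{<t}) + g_t(x_{<t}), \qquad t = 1, \dots, T. \label{eq:x}
\end{align}
We take $A \sim \mathsf{GOE}(n)$, with variance $1/n$ off the diagonal and $2/n$ on it. State evolution replaces the trajectory $X = [x_1, \dots, x_T]$ by a process $Y$ that is driven by Gaussian noise and involves no random matrix. Both have norm of order $\sqrt n$. Reeves \cite{Reeves} constructed a coupling under which $\norm{X - Y}$ is of order one. He also showed that this order is right: for constant $f_t$ and linear $g_t$, the Wasserstein distance between $x_t$ and $y_t$ is $\sqrt2 - 1$ times the standard deviation of an entry of $y_t$.

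These results single out a number. \emph{What is the limit of $\E\norm{X - Y}^2$ under the best coupling, for the whole trajectory of a nonlinear method?} The usual limit theorems do not see this number, because it corresponds to moving each coordinate by about $n^{-1/2}$. The computation in \cite{Reeves} relies on both laws being Gaussian. In general neither is, and for $T \ge 2$ they are mutually singular.

We show that the answer depends on one statistic $\Phi_n$, whose dimension does not grow with $n$. It records the fluctuations of the Gram matrix of the queries $f_t$ and the driving noise. Let $R_n(\omega)$ be the covariance of $\Phi_n(Y)$ after filtering by the Langevin operator of $Y$, as defined in \eqref{eq:R}. Let $J$ be the matrix in \eqref{eq:J}, which depends only on $T$.

\begin{theorem}[Exact Coupling Cost]\label{thm:intro}
Fix $T$. Suppose that the method is Lipschitz and nondegenerate (Condition~\ref{cond:lip}), that it is local and delocalized (Condition~\ref{cond:local}), and that $R_n(\omega) \to R(\omega)$ for all $\omega \ge 0$. Then $K = (J - R(0))^{-1}$ exists and
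\begin{align}
\lim_{n \to \infty} W_2^2\big(\cL(X), \cL(Y)\big) = \cW(K, R) \coloneqq \frac{2}{\pi} \int_0^\infty \Big\{ \tr\big(K R(\omega)\big) - \log\det\big(\Id + K R(\omega)\big) \Big\} \dd\omega. \label{eq:main}
\end{align}
\end{theorem}

The functions may have full memory and need not be differentiable. Local updates include row-separable ones, sliding-window denoisers, and convolutional networks with a bounded receptive field. The convergence of $R_n$ always holds along subsequences. If the same functions are applied separately to every row, then $R_n$ does not depend on $n$.

The exact distance can behave very differently from the upper bound in \cite{Reeves}, which is exponential in the number of steps at a rate set by the Lipschitz constants. For AMP with a normalized nonlinearity proportional to $\tanh(\beta z)$, we find that the Wasserstein distance from the entire vector $x_t$ to $\normal(0, \Id_n)$ tends to \emph{zero} when $n$, then $t$ (odd), then $\beta$ tend to infinity.

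\paragraph{Outline of contributions:}
\begin{enumerate}
\item \textbf{A Universal Likelihood Ratio:} After an arbitrarily small perturbation, the law of $X$ is asymptotically the law of $Y$ reweighted by the exponential of a fixed quadratic form in $\Phi_n$. This holds for all nondegenerate Lipschitz methods (Theorem~\ref{thm:LR}).
\item \textbf{The Exact Distance:} We prove \eqref{eq:main} under a flatness condition on $\Phi_n$, and verify that condition for local methods and for a class of dense AMP algorithms (Theorems~\ref{thm:main} and~\ref{thm:flat}).
\item \textbf{Single Iterates and Product Measures:} For row-separable methods we find the distance for any set of iterates, show that it is also the distance to the nearest product measure, and evaluate it in an example (Theorem~\ref{thm:marg} and Corollary~\ref{cor:odd}).
\end{enumerate}

\paragraph{Notation} Matrices carry the Frobenius inner product and norm, and $\norm{\cdot}_\op$ is the operator norm. We write $\cL(\cdot)$ for a law and $W_p$ for the Wasserstein distance, with no normalization by $n$. The total variation norm $\norm{\cdot}_1$ is the $L^1$ distance between densities. Constants $C$ may change from line to line and never depend on $n$.

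\section{Background}

\subsection{State Evolution}

Write $F = [f_1, \dots, f_T]$ and $G = [g_1, \dots, g_T]$, so that $X = AF(X) + G(X)$. Let $Z$ be an $n \times T$ standard Gaussian matrix. The comparison process of \cite{Reeves} is given by
\begin{align}
Y = G(Y) + F(Y) B + Z\Omega, \qquad \Sigma = \Omega^\top \Omega = \tfrac1n \E[F(Y)^\top F(Y)], \qquad B = \tfrac1n \Omega^{-1} \E[Z^\top F(Y)]. \label{eq:SE}
\end{align}
Here $\Omega$ is upper triangular with positive diagonal, $B$ is strictly upper triangular, and the equations are solved one column at a time. AMP is the case $G = -FB$, in which $Y = Z\Omega$ is Gaussian. We put $\mu_n = \cL(Y)$.

\begin{condition}\label{cond:lip}
The numbers $T$ and $L$ do not depend on $n$. Each $f_t$ and $g_t$ is $L$-Lipschitz and has norm at most $L\sqrt n$ at the origin. The eigenvalues of $\Sigma$ lie in $[1/L, L]$.
\end{condition}

For $y \in \R^{n \times T}$ define
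\begin{align*}
Z(y) = \big(y - G(y) - F(y)B\big)\Omega^{-1}, \qquad \bar F(y) = F(y)\Omega^{-1}, \qquad \bar B = \Omega B \Omega^{-1} = \tfrac1n \E[Z^\top \bar F(Y)].
\end{align*}
The Cauchy--Schwarz inequality gives $\norm{\bar B}_\op \le 1$. Solving column by column shows that $Z(\cdot)$ is a bijection, bi-Lipschitz uniformly in $n$, and that $\mu_n$ has density $(2\pi)^{-nT/2} (\det\Omega)^{-n} e^{-\norm{Z(y)}^2/2}$. We use the following a priori bound.

\begin{theorem}[{\cite[Theorem~5, with $\psi_1 = \psi_2 = 0$]{Reeves}}]\label{thm:reeves}
Under Condition~\ref{cond:lip} there is a coupling such that $\mathbb{P}[\norm{X - Y} > C(1 + \sqrt r)] \le 5e^{-r}$ for $0 \le r \le n$.
\end{theorem}

The norms of $X$ and $Y$ are $O(\sqrt n)$ in every $L^p$, $p<\infty$, since $\norm{A}_\op$ has bounded moments. Hence $W_4(\cL(X), \mu_n) \le C$.

\subsection{The Langevin Operator}

Call a probability measure $\mu$ on a Euclidean space \emph{$\kappa$-regular} if it has a positive continuous density and is the image of a standard Gaussian measure under a $\sqrt\kappa$-Lipschitz map. Our $\mu_n$ are $\kappa$-regular for a fixed $\kappa$. Such a measure inherits the Gaussian Poincar\'e inequality and Talagrand's inequality \cite{Talagrand}:
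\begin{align*}
\var_\mu(u) \le \kappa\, \E_\mu \norm{\nabla u}^2, \qquad W_2^2(\nu, \mu) \le 2\kappa\, \mathrm{KL}(\nu \,\|\, \mu).
\end{align*}
Let $H^1(\mu)$ be the space of functions that lie in $L^2(\mu)$ together with their weak gradient. The Langevin operator $N$ is the self-adjoint operator of the form $\E_\mu\norm{\nabla u}^2$ on $H^1(\mu)$. On centered functions it has an inverse $\Gamma$, with $0 \preceq \Gamma \preceq \kappa$ and
\begin{align}
\E_\mu \ip{\nabla u, \nabla \Gamma h} = \E_\mu [u h] \qquad \text{for all } u \in H^1(\mu). \label{eq:ibp}
\end{align}
For the standard Gaussian measure, $N$ multiplies a Hermite polynomial by its degree.

\subsection{Connection with Related Work}

To our knowledge, \cite[Theorem~6]{Reeves} is the only earlier exact evaluation of this Wasserstein distance. The closest other results, and the sources of our tools, are the following.

\begin{itemize}
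\item State evolution was established by Gaussian conditioning in \cite{Bolthausen,BM}, and for non-separable functions in \cite{BMN}. Finite-sample rates for averages or for single rows appear in \cite{RV,Han,CCPV}. Bosch \cite{Bosch} recently proved the rate $n^{-1/2}$ for correlations, responses and smooth observables of gradient methods. These results are upper bounds on the error.

\item Our density computation applies Gaussian conditioning in the Gram--Schmidt frame of the queries, as in \cite{Lu,Reeves}. Panahi \cite{Panahi} gives an exact distributional comparison for dynamics regularized by auxiliary noise. Herman et al.\ \cite{Herman} build Reeves's correction into an algorithm so that its matrix updates are exactly Gaussian. We measure how far the uncorrected algorithm is from its state evolution.

\item Likelihood ratios against a decoupled system are classical in the study of mean-field fluctuations \cite{Sznitman}, mean-field Gibbs measures \cite{BZ} and spin glass dynamics \cite{BG}. Lacker \cite{Lacker} obtains sharp orders for the distance of $k$-particle marginals from a product measure, and Arnese and Hu \cite{AH} give rates for asymmetric spin glass dynamics. Our interest is the constant for all $n$ rows together, and our reference measure need not be a product.

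\item The linearization of $W_2$ by the quadratic form of $\Gamma$ appears in Otto and Villani \cite{OV}. The integrand in \eqref{eq:main} is minus the logarithm of a Carleman--Fredholm determinant; such determinants also arise in transport on Wiener space \cite{FU}. Our flatness condition is modeled on Chatterjee's second-order Poincar\'e criterion \cite{Chatterjee}, and our changes of measure follow Le Cam \cite[Chapter~6]{vdV}.
\end{itemize}

\section{Main Results}

\subsection{The Gram Statistic and the Likelihood Ratio}

Let $\V$ be the Euclidean space of triples $(P, S, D)$ of $T \times T$ matrices with $P$ and $S$ symmetric. With $Z = Z(y)$ and $\bar F = \bar F(y)$, define
\begin{align}
\Phi_n(y) = (P, S, D) \coloneqq \frac{1}{\sqrt n} \Big( Z^\top Z - n\Id, \ \ \bar F^\top \bar F - n\Id, \ \ Z^\top \bar F - \bar F^\top \bar F \bar B \Big). \label{eq:Phi}
\end{align}
By \eqref{eq:SE}, $\E\Phi_n(Y) = 0$. Condition~\ref{cond:lip} gives
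\begin{align}
\norm{\Phi_n(x) - \Phi_n(y)} \le C \norm{x - y} \big(1 + n^{-1/2}\norm{x} + n^{-1/2}\norm{y}\big), \label{eq:PhiLip}
\end{align}
so $\Phi_n$ is bounded in $H^1(\mu_n)$. Define symmetric operators on $\V$ by
\begin{align}
J(P, S, D) = \big(2P + 2S, \ 2P, \ D + D^\top\big), \qquad J_\eps(P, S, D) = J(P, S, D) - \eps^2 (0, 0, D_>), \label{eq:J}
\end{align}
where $D_>$ is the strictly upper triangular part of $D$.

At $y = X$ we have $\bar F^\top A \bar F = \sqrt n D^\top + \bar B^\top \bar F^\top \bar F + \bar F^\top \bar F \bar B$, so \emph{$D(X)$ is symmetric}. For $T \ge 2$, $D(Y)$ is almost surely not symmetric. Thus $X$ must be perturbed before it has a density.

\begin{theorem}[Likelihood Ratio]\label{thm:LR}
Assume Condition~\ref{cond:lip} and fix $\eps \in (0, 1]$. There are random matrices $X^\eps$ with the following properties.
\begin{enumerate}
\item $(\E\norm{X^\eps - X}^4)^{1/4} \le C\eps$ with $C$ independent of $\eps$, and the sequence $\Phi_n(X^\eps)$ is tight.
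\item For each $r$ and all large $n$, the law of $X^\eps$ restricted to $\{\norm{\Phi_n} \le r\}$ has $\mu_n$-density
\begin{align*}
c_\eps \exp\Big( \tfrac12 \ip{\Phi_n, J_\eps^{-1} \Phi_n} + O(n^{-1/2}) \Big), \qquad c_\eps = 2^{-T/2} \eps^{-T(T-1)/2},
\end{align*}
where the error is uniform on that set.
\end{enumerate}
\end{theorem}

\subsection{The Exact Wasserstein Distance}

Theorem~\ref{thm:LR} says which statistics a coupling has to change. The cost of changing them is measured by the Langevin operator $N_n = \Gamma_n^{-1}$ of $\mu_n$, acting coordinatewise. Define the operators on $\V$
\begin{align}
R_n(\omega) = \E_{\mu_n}\big[ \Phi_n \otimes (1 + \omega^2 N_n^2)^{-1} \Phi_n \big], \qquad \omega \ge 0. \label{eq:R}
\end{align}
Thus $R_n(0) = \cov(\Phi_n(Y))$. For AMP with $\Sigma = \Id$, the matrix $R_n(\omega)$ is the sum over $k$ of the covariance of the degree-$k$ Hermite component of $\Phi_n$, divided by $1 + \omega^2 k^2$.

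\begin{definition}[Flatness]\label{def:flat}
The sequence $(\mu_n, \Phi_n)$ is \emph{flat} if, for each $k \ge 1$ and each coordinate $\varphi_n$ of $\Phi_n$, there are $C^2$ functions $\Psi_n$ such that, with $Y \sim \mu_n$,
\begin{align*}
\norm{\Psi_n - \Gamma_n^k \varphi_n}_{H^1(\mu_n)} \to 0 \qquad \text{and} \qquad \E \sup_{\norm{h} \le r} \norm{\nabla^2 \Psi_n(Y + h)}_\op^2 \to 0 \quad \text{for every } r.
\end{align*}
\end{definition}

In words, these statistics are nearly linear over distances of order one.

\begin{theorem}[Exact Distance]\label{thm:main}
Assume Condition~\ref{cond:lip}, flatness, and $R_n \to R$ pointwise. Then $|\det(J - R(0))| = 2^{T(T+1)}$, and \eqref{eq:main} holds with $K = (J - R(0))^{-1}$.
\end{theorem}

The proof constructs nearly optimal couplings. They displace $Y$ by a linear combination of the gradients $\nabla\Gamma_n^k \varphi_n(Y)$, with coefficients that are linear in the statistics $\Gamma_n^j \varphi_n(Y)$. We verify flatness in two settings.

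\begin{condition}\label{cond:local}
There is a graph on $[n]$ whose balls of radius $r$ have at most $L(1 + r)^L$ vertices, such that the $i$-th coordinates of $f_t$ and $g_t$ depend only on the rows at distance at most one from $i$. The rows of $F(Y)$ satisfy $\max_i \E\norm{F(Y)_i}^2 = o(n)$.
\end{condition}

A method is \emph{row-separable} if the graph can be taken to have no edges. For comparison with the second requirement, the average of $\E\norm{F(Y)_i}^2$ over $i$ is $\tr\Sigma = O(1)$.

\begin{theorem}[Flatness Criteria]\label{thm:flat}
Under Condition~\ref{cond:lip}, each of the following implies flatness.
\begin{enumerate}
\item[(a)] Condition~\ref{cond:local} holds.
\item[(b)] The method is AMP, and each coordinate of $\Phi_n$ is within $o(1)$ in $L^2(\mu_n)$ of a $C^2$ function $u_n$ with $\E\norm{\nabla^2 u_n(Y)}_\op^2 \to 0$.
\end{enumerate}
Case (b) includes AMP with $f_t = c_t + U_t\, \sigma(V_t x_{<t})$, where $x_{<t}$ is the stacked history, $U_t$ and $V_t$ are arbitrary matrices with $O(n)$ rows and columns and bounded operator norm, $\sigma$ is an odd $C^2$ function with $\sigma'$ and $\sigma''$ bounded, applied entrywise, and $\max_{s,t} \norm{U_t^\top c_s}_\infty = o(\sqrt n)$.
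\end{theorem}

Theorem~\ref{thm:intro} is the combination of Theorem~\ref{thm:main} and case (a).

\begin{remark}
Flatness forces $\Phi_n(Y)$ to be asymptotically Gaussian, and Condition~\ref{cond:lip} alone does not. Take $f_1 = \mathbf 1$, $g_1=0$ and $f_2(x_1) = (1 + n^{-1/2}|x_{1,1}|)\, c$, with $c \perp \mathbf 1$ and $\norm{c}^2 = n$. Then $S_{22}$ converges in law to $2(|z| - \E|z|)$ for $z \sim \normal(0,1)$. Theorem~\ref{thm:LR} covers such methods, but we claim no formula for their distance. We also give no rate in \eqref{eq:main}.
\end{remark}

\begin{example}[Constant Queries]
Let $F$ be constant, let $G = 0$, and let $\Sigma$ be fixed with eigenvalues $\lambda_i$. Then $S = 0$, the $(P, S)$ block of $KR(\omega)$ is nilpotent, and $K$ acts on $D$ by transposition. Since $N_n D = (\Omega\Omega^\top)^{-1} D$, Lemma~\ref{lem:det} evaluates \eqref{eq:main} as
\begin{align*}
(\sqrt2 - 1)^2 \sum_i \lambda_i + 2 \sum_{i < j} \Big( \lambda_i + \lambda_j - \sqrt{\lambda_i^2 + \lambda_j^2} \Big).
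\end{align*}
For $T = 1$ this is Reeves's value. The second sum is the cost of the symmetry constraint. For $\Sigma = \Id_2$ the total is $10 - 6\sqrt2 > (2(\sqrt2 - 1))^2$. So the joint distance can exceed the sum of the column distances, contrary to an upper bound stated, but not used, in \cite[Section~3.3]{Reeves}.
\end{example}

\subsection{Single Iterates and Product Measures}

For a nonempty $I \subseteq [T]$, let $X_I$ and $Y_I$ consist of the columns in $I$. Define $R_n^I$ as in \eqref{eq:R}, using the measure $\cL(Y_I)$ and the statistic $\Phi_n^I = \E[\Phi_n(Y) \mid Y_I]$.

\begin{theorem}[Marginals]\label{thm:marg}
Assume Conditions~\ref{cond:lip} and~\ref{cond:local} for a row-separable method, and let $R_n \to R$ and $R_n^I \to R^I$ pointwise. With the same $K = (J - R(0))^{-1}$,
\begin{align*}
\lim_{n \to \infty} W_2^2\big(\cL(X_I), \cL(Y_I)\big) = \lim_{n \to \infty} \inf_{Y'} W_2^2\big(\cL(X_I), \cL(Y')\big) = \cW(K, R^I),
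\end{align*}
where the infimum runs over all $n \times |I|$ random matrices with independent rows.
\end{theorem}

Hence no finite-$n$ adjustment of state evolution that keeps the rows independent can lower the constant.

\begin{cor}[AMP with an Odd Nonlinearity]\label{cor:odd}
Let $z \sim \normal(0, 1)$, and let $f \colon \R \to \R$ be odd and Lipschitz with $\E f(z)^2 = 1$. Put
\begin{align*}
b = \E[z f(z)], \qquad \tau^2 = \var(f(z)^2), \qquad \rho = \tfrac12 \E[(z^2 - 1) f(z)^2].
\end{align*}
Let $x_t = A f_t - b f_{t-1}$, where $f_0 = 0$, $f_1 = \mathbf 1$, and $f_t = f(x_{t-1})$ entrywise for $t \ge 2$. For every odd $t$,
\begin{align}
\lim_{n \to \infty} W_2^2\big(\cL(x_t), \normal(0, \Id_n)\big) = \Big( \sqrt{1 + b^{2t-2}} - 1 \Big)^2 + \frac12 \Bigg( \sqrt{1 + \frac{\tau^2}{2} \sum_{j=0}^{t-2} \rho^{2j}} - 1 \Bigg)^2. \label{eq:odd}
\end{align}
If $b = 0$ and $T \ge 4$, and $\hat f_k$ are the coefficients of $f$ in the orthonormal Hermite basis, then
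\begin{align}
\lim_{n \to \infty} W_2^2\big(\cL(X), \cL(Y)\big) \ge \binom{T-2}{2} \frac{2}{\pi} \int_0^\infty \log\frac{1}{1 - r(\omega)^2} \dd\omega, \qquad r(\omega) = \sum_k \frac{\hat f_k^2}{1 + (k+1)^2 \omega^2}. \label{eq:odd2}
\end{align}
\end{cor}

The number $\rho$ is the slope of the variance map $q \mapsto \E f(\sqrt q z)^2$ at its fixed point $q = 1$. The right side of \eqref{eq:odd} is bounded in $t$ if $|\rho| < 1$, grows linearly if $|\rho| = 1$, and grows exponentially if $|\rho| > 1$. Its first term starts at $(\sqrt2 - 1)^2$ and decays geometrically whenever $f$ is nonlinear. For $f \propto \tanh(\beta z)$ we have $2\rho^2 \le \tau^2 \to 0$ as $\beta \to \infty$, which gives the claim in the introduction. By \eqref{eq:odd2}, the squared distance for the trajectory grows at least quadratically in $T$ when $b=0$, whatever the value of $\rho$.

\section{Proofs of Main Results}

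\subsection{Proof of the Likelihood Ratio (Theorem~\ref{thm:LR})}

\paragraph{The Perturbed Method.}
Build $X^\eps$ column by column, maintaining the Gram--Schmidt factorization $F(X^\eps) = \sqrt n\, U \Lambda$. Here $U = [u_1, \dots, u_T]$ has orthonormal columns and $\Lambda$ is upper triangular with nonnegative diagonal. When $\Lambda_{tt} = 0$, choose $u_t$ by a fixed measurable rule. Let $\zeta$ be strictly upper triangular with independent standard Gaussian entries, independent of $A$, and set
\begin{align*}
v_t = \sqrt n\, A u_t + \eps \sum_{s < t} \zeta_{st} u_s, \qquad x_t^\eps = g_t(x^\eps_{<t}) + \sum_{s \le t} \Lambda_{st} v_s.
\end{align*}
Then $X^\eps = AF(X^\eps) + G(X^\eps) + \eps U\zeta\Lambda$, and column $t$ of the last term has norm at most $\eps \norm{\zeta} \norm{f_t(x^\eps_{<t})}/\sqrt n$. By induction on $t$, both $\norm{x_t^\eps}/\sqrt n$ and $\norm{x_t^\eps - x_t}/\eps$ are bounded by a fixed polynomial in $\norm{A}_\op$ and $\norm{\zeta}$. This proves the moment bound. Tightness follows from it, \eqref{eq:PhiLip}, Theorem~\ref{thm:reeves}, and the Poincar\'e inequality for $\Phi_n(Y)$.

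\paragraph{Exact Density.}
Condition on $Au_s$ and on column $s$ of $\zeta$ for all $s < t$. By Gaussian conditioning \cite{Bolthausen,BM}, the compression of $A$ to the orthogonal complement of $u_1, \dots, u_{t-1}$ is distributed as the same compression of an independent GOE matrix. Also $\ip{u_s, \sqrt n A u_t} = \ip{u_t, v_s}$ for $s < t$. So $v_t$ has independent Gaussian coordinates in an orthonormal basis extending $u_1, \dots, u_t$. Along $u_s$, $s<t$, the mean is $\ip{u_t, v_s}$ and the variance is $\eps^2$. The other coordinates are centered, with variance $2$ along $u_t$ and $1$ elsewhere.

Where $F(x)$ has full rank, $V = [v_1, \dots, v_T] = (x - G(x))\Lambda^{-1}$, and given the past $x_t$ is affine in $v_t$ with slope $\Lambda_{tt}$. With $H = U^\top V$, the density of $X^\eps$ on this set is therefore
\begin{align}
\frac{c_\eps}{(2\pi)^{nT/2} (\det\Lambda)^n} \exp\Big( -\frac12 \norm{V}^2 + \frac12 \sum_{s<t} H_{st}^2 + \frac14 \sum_t H_{tt}^2 - \frac{1}{2\eps^2} \sum_{s<t} (H_{st} - H_{ts})^2 \Big). \label{eq:dens}
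\end{align}
Put $\bar\Lambda = \Lambda\Omega^{-1}$, so that $\bar F = \sqrt n\, U\bar\Lambda$ and $\bar\Lambda^\top \bar\Lambda = \Id + S/\sqrt n$. Put $\hat D = \bar\Lambda^{-\top} D \bar\Lambda^{-1}$ and $M = \sqrt n\, \bar\Lambda \bar B \bar\Lambda^{-1}$. The matrix $M$ is strictly upper triangular. From $x - G = (Z + \bar F \bar B)\Omega$ and \eqref{eq:Phi},
\begin{align*}
V = Z\bar\Lambda^{-1} + UM, \qquad U^\top Z \bar\Lambda^{-1} = \hat D^\top + M^\top, \qquad H = \hat D^\top + M^\top + M.
\end{align*}
Hence $\norm{V}^2 = \norm{Z\bar\Lambda^{-1}}^2 + \sum_{s<t} (H_{st}^2 - \hat D_{ts}^2)$, and $M$ cancels from \eqref{eq:dens}. The density with respect to $\mu_n$ is exactly $c_\eps e^{E_1 + E_2}$, where
\begin{align*}
E_1 &= -\frac n2 \log\det\Big(\Id + \frac{S}{\sqrt n}\Big) + \frac n2 \tr\Big[ \Big(\Id + \frac{P}{\sqrt n}\Big) \Big( \Id - \Big(\Id + \frac{S}{\sqrt n}\Big)^{-1} \Big) \Big], \\
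E_2 &= \frac14 \sum_t \hat D_{tt}^2 + \frac12 \sum_{s<t} \Big( \hat D_{ts}^2 - \eps^{-2} (\hat D_{ts} - \hat D_{st})^2 \Big).
\end{align*}

\paragraph{Expansion.}
On $\{\norm{\Phi_n} \le r\}$ and for large $n$, $F$ has full rank and $\bar\Lambda = \Id + O(n^{-1/2})$. Thus $\hat D = D + O(n^{-1/2})$ and $E_1 = \frac12 \ip{P, S} - \frac14 \norm{S}^2 + O(n^{-1/2})$. The operator $J_\eps$ acts as $\left(\begin{smallmatrix} 2 & 2 \\ 2 & 0 \end{smallmatrix}\right)$ on $(P, S)$, as $2$ on $D_{tt}$, and as $\left(\begin{smallmatrix} 1 & 1 \\ 1 & 1 - \eps^2 \end{smallmatrix}\right)$ on $(D_{ts}, D_{st})$ for $s<t$. Inverting these blocks identifies the limit of $E_1 + E_2$ as $\frac12 \ip{\Phi_n, J_\eps^{-1}\Phi_n}$. The same blocks give
\begin{align}
c_\eps^2\, |\det J_\eps| = 2^{T(T+1)}. \label{eq:detJ}
\end{align}
\qed

\subsection{Transport Between a Measure and Its Reweighting}\label{sec:transport}

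This section makes no reference to the recursion \eqref{eq:x}.

\begin{prop}\label{prop:transport}
Let $\mu_n$ be any $\kappa$-regular measures. Let $\Phi_n$ be centered $\V$-valued statistics, bounded in $H^1(\mu_n)$ and flat, with $R_n \to R$ pointwise. Put $R_0 = R(0)$. Then $\Phi_n \Rightarrow \normal(0, R_0)$ under $\mu_n$. Suppose further that probability measures $\nu_n$ satisfy:
\begin{enumerate}
\item[(i)] $\sup_n W_4(\nu_n, \mu_n) < \infty$;
\item[(ii)] for each $\delta > 0$ there is a bounded continuous $\lambda$ with $\limsup_n \norm{\nu_n - \lambda(\Phi_n)\mu_n}_1 \le \delta$;
\item[(iii)] $\Phi_n \Rightarrow \normal(0, R_0 + R_0 K R_0)$ under $\nu_n$, for a symmetric $K$.
\end{enumerate}
Then $W_2^2(\nu_n, \mu_n) \to \cW(K, R)$.
\end{prop}

We compare the problem with transport between two Gaussian fields on a limiting Hilbert space. Throughout, $Y \sim \mu_n$.

\paragraph{The Limit Space.}
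Let $\varrho_n$ be the matrix-valued spectral measure of $\Gamma_n$ with respect to $\Phi_n$. It lives on $(0, \kappa]$, and the $H^1$ bound says that $\int x^{-1} \dd\varrho_n$ is bounded. Since it suffices to argue along subsequences, assume that $\varrho_n \to \varrho$ weakly on $[0, \kappa]$. Then $\varrho(\{0\}) = 0$.

Let $\cH = L^2(\varrho)$ be the Hilbert space of $\V$-valued functions with inner product $\int \ip{p, \dd\varrho\, q}$. The subspaces $\cH_m$ of polynomials of degree at most $m$ have dense union. Let $\Gamma$ be multiplication by $x$, which is injective with dense range. Let $\iota \colon \V \to \cH$ map a vector to the constant function, and put $\cK = \iota K \iota^*$. Then $R(\omega) = \iota^* \Gamma^2 (\Gamma^2 + \omega^2)^{-1} \iota$ for $\omega>0$, and $R_0 = \iota^*\iota$.

For a polynomial $p = \sum_k a_k x^k$, define a statistic and a vector field by
\begin{align*}
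\xi_n(p) = \sum_k \Gamma_n^k \ip{a_k, \Phi_n}, \qquad \sv_n(p) = \nabla \Gamma_n \xi_n(p) = \nabla \xi_n(xp).
\end{align*}
Then $\E[\xi_n(p)\xi_n(q)] \to \ip{p, q}$, and $\E\norm{\sv_n(p)}^2 \to \ip{p, \Gamma p}$ by \eqref{eq:ibp}. Let $\Psi_n^p$ be the approximation of $\xi_n(xp)$ provided by flatness. The Poincar\'e inequality gives $\var(\norm{\nabla\Psi_n^p}) \le \kappa\, \E\norm{\nabla^2\Psi_n^p}_\op^2 \to 0$. By polarization,
\begin{align}
\ip{\sv_n(p), \sv_n(q)} \to \ip{p, \Gamma q} \quad \text{in } L^1(\mu_n). \label{eq:selfavg}
\end{align}

\paragraph{Central Limit Theorem.}
Fix $m$ and identify $\cH_m$ with $\R^k$ through an orthonormal basis $p_1, \dots, p_k$. Write $\xi_n = (\xi_n(p_j))_{j \le k}$ and $\sv_n(\eta) = \sum_j \eta_j \sv_n(p_j)$. Each $p_j$ is a limit in $\cH$ of polynomials of the form $xq$. So \eqref{eq:selfavg} and a diagonal argument give $\tilde\xi_n \in H^1(\mu_n)^k$ with
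\begin{align}
\tilde\xi_n - \xi_n \to 0 \ \text{ in } L^2, \qquad \ip{\nabla\tilde\xi_{n,j}, \sv_n(\eta)} \to \eta_j \ \text{ in } L^1. \label{eq:tilde}
\end{align}
Apply \eqref{eq:ibp} with $u = e^{i\ip{\theta, \tilde\xi_n}}$ and $h = \xi_{n,j}$. This gives $\E[\xi_{n,j} e^{i\ip{\theta, \xi_n}}] = i\theta_j \E e^{i\ip{\theta, \xi_n}} + o(1)$. As $\xi_n$ is bounded in $L^2$, the characteristic function $\phi$ of any limit solves $\nabla\phi = -\theta\phi$. Thus $\xi_n \Rightarrow \xi \sim \gamma \coloneqq \normal(0, \Id_k)$. Since $\Phi_n = \iota^*\xi_n + o(1)$ in $L^2$, the first claim follows.

\paragraph{Change of Measure.}
By (ii), the Gaussian law in (iii) is within $\delta$ of $\lambda \cdot \normal(0, R_0)$ in total variation. Hence it has a density $\ell$ with respect to $\normal(0, R_0)$, and $\ell$ is the $L^1$ limit of the functions $\lambda$ as $\delta \to 0$. Consequently, if $(\Phi_n, \Psi_n) \Rightarrow (\Phi, \Psi)$ under $\mu_n$ for some statistics $\Psi_n$, then under $\nu_n$ the limit law is reweighted by $\ell(\Phi)$. When $(\Phi, \Psi)$ is centered Gaussian, regressing $\Psi$ on $\Phi$ shows that under $\nu_n$
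\begin{align}
\Psi_n \Rightarrow \normal\big(0, \ \cov(\Psi) + \cov(\Psi, \Phi)\, K \cov(\Phi, \Psi)\big). \label{eq:lecam}
\end{align}
In particular $\ell(\iota^* \cdot)\gamma = \normal(0, \Id + \cK)$, so $\Id + \cK \succ 0$. For every bounded continuous $\lambda'$ on $\R^k$ we also obtain
\begin{align}
\limsup_n \norm{\nu_n - \lambda'(\xi_n)\mu_n}_1 \le \norm{\normal(0, \Id + \cK) - \lambda'\gamma}_1. \label{eq:tv}
\end{align}

For a finite-rank operator $M$ on $\cH$, write $w(M) = W_2^2\big(\normal(0, MM^*), \normal(0, M(\Id + \cK)M^*)\big)$. Let $\Pi_m$ and $\Pi_m'$ be the orthogonal projections onto $\cH_m$ and $\Gamma^{1/2}\cH_m$. We will prove
\begin{align}
w(\Pi_m' \Gamma^{1/2}) \le \liminf_n W_2^2(\nu_n, \mu_n) \le \limsup_n W_2^2(\nu_n, \mu_n) \le w(\Gamma^{1/2}\Pi_m). \label{eq:sandwich}
\end{align}
For both choices of $M$, we have $M^*M \preceq \kappa$ and $M^*M \to \Gamma$ strongly as $m \to \infty$. By Lemma~\ref{lem:det}, both ends of \eqref{eq:sandwich} then tend to $\cW(K, R)$.

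\paragraph{Lower Bound.}
Choose polynomials $q_j$ such that the $\Gamma^{1/2} q_j$ form an orthonormal basis of $\Gamma^{1/2}\cH_m$, and let $\Psi_n = (\Psi_n^{q_j})_{j \le k}$. By \eqref{eq:selfavg}, the Gram matrix of the gradients $\nabla\Psi_{n,j}(Y)$ tends to $\Id_k$ in probability. Let $X$ and $Y'$ be any random points whose distances from $Y$ are tight. Taylor's formula at $Y$ and flatness give
\begin{align}
\norm{\Psi_n(X) - \Psi_n(Y')} \le \norm{X - Y'} + o_{\mathbb P}(1). \label{eq:contract}
\end{align}
Take $(X, Y)$ to be an optimal coupling of $\nu_n$ and $\mu_n$, and $Y' = Y$. With $M = \Pi_m'\Gamma^{1/2}$, the limit of $\Psi_n(Y)$ is $\normal(0, MM^*)$. By \eqref{eq:lecam}, the limit of $\Psi_n(X)$ is $\normal(0, M(\Id + \cK)M^*)$. Any joint limit couples these two laws, so Fatou's lemma gives the first inequality in \eqref{eq:sandwich}.

\paragraph{A Shift Identity.}
Let $\psi_n$ be any sequence of $1$-Lipschitz functions with $|\psi_n| \le 1$. We claim that for $\eta \in \R^k$ and $\chi \in C_c^\infty(\R^k)$,
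\begin{align}
\E\big[\psi_n(Y + \sv_n(\eta))\, \chi(\xi_n)\big] = \E\big[\psi_n(Y)\, \chi(\xi_n - \eta)\, e^{\ip{\eta, \xi_n} - \norm{\eta}^2/2}\big] + o(1), \label{eq:shift}
\end{align}
where $\sv_n$ and $\xi_n$ are evaluated at $Y$. By mollification we may take $\psi_n \in C^1$. Write $\sv = \sv_n(\eta)$ and $\Psi = \Psi_n^p$ for $p = \sum_j \eta_j p_j$. For $s \in [0, 1]$ set
\begin{align*}
u_s(y) = \psi_n\big(y + (1 - s)\nabla\Psi(y)\big), \qquad \chi_s(z) = \chi(z - s\eta)\, e^{s\ip{\eta, z} - s^2\norm{\eta}^2/2}.
\end{align*}
Differentiation gives $\partial_s\chi_s = \ip{\eta, z}\chi_s - \ip{\eta, \nabla\chi_s}$ and
\begin{align*}
|\partial_s u_s + \ip{\nabla u_s, \sv}| \le \norm{\sv - \nabla\Psi} + \norm{\nabla^2\Psi}_\op \norm{\sv},
\end{align*}
and this bound tends to zero in $L^1$. Let $u = u_s\, \chi_s(\tilde\xi_n) \in H^1(\mu_n)$. Using \eqref{eq:tilde} and then \eqref{eq:ibp}, we find, uniformly in $s$,
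\begin{align*}
\partial_s \E u = -\E\ip{\nabla u, \sv} + \E[u \ip{\eta, \xi_n}] + o(1) = o(1).
\end{align*}
Integrating over $s$ proves \eqref{eq:shift}.

\paragraph{Upper Bound.}
Optimal transport from a nondegenerate centered Gaussian law to another centered Gaussian law is linear \cite{DL}. So there is a matrix $\Theta$ with
\begin{align*}
\xi + \Theta\xi \sim \normal(0, \Id + \cK), \qquad \E\norm{\Gamma^{1/2}\Theta\xi}^2 = w(\Gamma^{1/2}\Pi_m).
\end{align*}
Define $X' = Y + \sv_n(\Theta\xi_n)$. We first show that, for every sequence $\psi_n$ as above,
\begin{align}
\E\psi_n(X') - \int \psi_n \dd\nu_n \to 0. \label{eq:BL}
\end{align}
Add independent $\normal(0, \sigma^2\Id_k)$ noise to the coefficients $\Theta\xi_n$. This changes $\E\psi_n(X')$ by at most $C\sigma$, and turns it into
\begin{align*}
\int \E\big[\psi_n(Y + \sv_n(\eta))\, \pi(\xi_n, \eta)\big] \dd\eta,
\end{align*}
where $\pi(z, \cdot)$ is the density of $\normal(\Theta z, \sigma^2\Id_k)$. Choose $\pi' \in C_c^\infty(\R^{2k})$ with $0 \le \pi' \le \pi$ and $\iint \pi' \dd\gamma \dd\eta \ge 1 - \delta$. Replacing $\pi$ by $\pi'$ costs at most $\delta + o(1)$. By \eqref{eq:shift} and bounded convergence, the resulting integral is $\E[\psi_n(Y)\lambda'(\xi_n)] + o(1)$, where
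\begin{align*}
\lambda'(z) = \int \pi'(z - \eta, \eta)\, e^{\ip{\eta, z} - \norm{\eta}^2/2} \dd\eta.
\end{align*}
This function is continuous with compact support. The measure $\lambda'\gamma$ is the image of $\pi' \dd\gamma \dd\eta$ under $(z, \eta) \mapsto z + \eta$, so it is within $\delta$ of $\normal(0, \Id + \cK + \sigma^2\Id)$. Apply \eqref{eq:tv}, and let $\delta \to 0$ and then $\sigma \to 0$. This proves \eqref{eq:BL}.

By \eqref{eq:BL} and Kantorovich duality for the metric $\min(\norm{x - y}, 2)$, there is $X \sim \nu_n$, defined jointly with $Y$, such that $\norm{X - X'} \to 0$ in probability. By \eqref{eq:selfavg}, $\norm{X - Y} \Rightarrow \norm{\Gamma^{1/2}\Theta\xi}$. Apply Lemma~\ref{lem:repair} to the event $\{\norm{X - Y} > r\}$, and let $n \to \infty$ and then $r \to \infty$. This gives the last inequality in \eqref{eq:sandwich}. \qed

\subsection{Proof of the Exact Distance (Theorem~\ref{thm:main})}\label{sec:mainproof}

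Fix $\eps$ and let $\nu_n = \cL(X^\eps)$. Hypothesis (i) of Proposition~\ref{prop:transport} follows from Theorems~\ref{thm:reeves} and~\ref{thm:LR}. Put $\ell_\eps(a) = c_\eps \exp(\frac12\ip{a, J_\eps^{-1}a})$. By Theorem~\ref{thm:LR}, hypothesis (ii) holds with $\lambda$ equal to $\ell_\eps$ times a continuous cutoff of compact support.

We know that $\Phi_n(Y) \Rightarrow \normal(0, R_0)$ and that $\Phi_n(X^\eps)$ is tight. Hence $\ell_\eps \cdot \normal(0, R_0)$ is a probability measure, and it is the limit law of $\Phi_n(X^\eps)$. Evaluating the Gaussian integral gives $c_\eps^2 = \det(\Id - J_\eps^{-1}R_0)$. By \eqref{eq:detJ},
\begin{align*}
|\det(J_\eps - R_0)| = 2^{T(T+1)}.
\end{align*}
The reweighted law is centered Gaussian with covariance
\begin{align*}
R_0^{1/2}\big(\Id - R_0^{1/2} J_\eps^{-1} R_0^{1/2}\big)^{-1} R_0^{1/2} = R_0 + R_0 K_\eps R_0, \qquad K_\eps = (J_\eps - R_0)^{-1}.
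\end{align*}
This is (iii), so $W_2^2(\cL(X^\eps), \mu_n) \to \cW(K_\eps, R)$.

Let $\eps \to 0$. The determinant identity passes to the limit, so $K$ exists and $K_\eps \to K$. The bound in Lemma~\ref{lem:det} and dominated convergence give $\cW(K_\eps, R) \to \cW(K, R)$. Finally, $W_2(\cL(X^\eps), \cL(X)) \le C\eps$ for all $n$. \qed

\subsection{Proof of the Flatness Criteria (Theorem~\ref{thm:flat})}\label{sec:flatproof}

By a diagonal argument, it is enough to satisfy Definition~\ref{def:flat} with an $H^1$ error of at most $\delta + o(1)$, for each fixed $\delta > 0$.

\paragraph{Local Methods.}
Let $\alpha_i^2 = (1 + \E\norm{F(Y)_i}^2)/n$. Then $\sum_i \alpha_i^2 \le C$ and $\max_i \alpha_i \to 0$. Call $\sum_i h_i$ a \emph{local sum} if each $h_i$ is centered, depends only on rows within a bounded distance of $i$, and has $\norm{h_i}_{L^2} \le C\alpha_i$. Each coordinate of $\Phi_n$ is a local sum, and its terms even satisfy $\norm{h_i}_{L^4} + \norm{\nabla h_i}_{L^2} \le C\alpha_i$. Indeed, $\sqrt n\, h_i$ is a centered quadratic in the rows $Z_i$ and $\bar F_i$, and these rows are Lipschitz and have bounded central moments of every order.

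We claim that for any local sum and any $\delta$, the function $\Gamma_n \sum_i h_i$ is within $\delta$ in $H^1$ of a local sum $\sum_i \psi_i$ with smooth terms and
\begin{align}
\sup\norm{\nabla\psi_i} + \sup\norm{\nabla^2\psi_i}_\op \le C_\delta\, \alpha_i. \label{eq:smoothlocal}
\end{align}
Each row enters a bounded number of terms, so the Hessian of such a sum is at most $C\max_i \alpha_i \to 0$ everywhere. As $\Gamma_n \colon L^2 \to H^1$ is bounded uniformly in $n$, the claim and induction on $k$ prove (a).

\paragraph{Localization of the Inverse.}
We adapt the argument that inverses of band matrices decay \cite{DMS}. Work in the Gaussian coordinates $z = Z(y)$. Row $i$ of $z$ depends on the rows of $y$ within distance one, and row $i$ of $y$ depends on the rows of $z$ within distance $T$. The form $\E\norm{\nabla_y u}^2$ becomes $\E\ip{\nabla_z u, Q \nabla_z u}$, where $Q$ is the Jacobian of $Z(\cdot)$ times its transpose. We have $C_0^{-1} \preceq Q \preceq C_0$. The block $Q_{ij}$ vanishes unless $i$ and $j$ are within distance two, and it depends only on rows within a bounded distance of $i$.

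Starting from $u^0 = 0$, define centered functions $u^j$ by
\begin{align*}
\E\ip{\nabla_z (u^{j+1} - u^j), \nabla_z \varphi} = C_0^{-1} \big( \E[h_i \varphi] - \E\ip{Q\nabla_z u^j, \nabla_z\varphi} \big) \qquad \text{for all } \varphi \in H^1.
\end{align*}
This iteration has fixed point $\Gamma_n h_i$ and contracts by the factor $1 - C_0^{-2}$ in the norm $\norm{\nabla_z \cdot}_{L^2}$. Suppose that $h_i$ and $Q\nabla_z u^j$ depend only on a set of rows, and that the latter vanishes on the other rows. Then the right side is unchanged when $\varphi$ is replaced by its conditional expectation given those rows, so $u^{j+1} - u^j$ depends only on them. Hence $u^j$ depends only on rows within distance $C(j + 1)$ of $i$.

Return to the coordinates $y$. Let $u_{i,r}$ be the best approximation of $\Gamma_n h_i$, in the norm $\norm{\nabla\cdot}_{L^2}$, by a centered function of the rows within distance $r$ of $i$. We have shown that $\norm{\nabla(\Gamma_n h_i - u_{i,r})}_{L^2} \le C\theta^r\alpha_i$ for some $\theta < 1$. The growth bound on the graph gives
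\begin{align*}
\Big\| \nabla \sum_i (u_{i,r+1} - u_{i,r}) \Big\|_{L^2}^2 \le L(2 + r)^L \sum_i \norm{\nabla(u_{i,r+1} - u_{i,r})}_{L^2}^2 \le C(2 + r)^L \theta^{2r}.
\end{align*}
Summing the square roots over $r$ shows that, for a fixed large $r$, $\sum_i u_{i,r}$ is within $\delta/2$ of $\Gamma_n \sum_i h_i$ in $H^1$.

\paragraph{Smoothing.}
Let $\pi_i$ be the law of the rows of $Y$ within distance $r$ of $i$, with $r$ large enough that $h_i$ depends only on them. The orthogonality conditions for $u_{i,r}$ say that $u_{i,r} = \Gamma_{\pi_i} h_i$. These rows are contained in the set of entries $(j, t)$ with $\mathrm{dist}(i, j) \le r + T - t$. This set has bounded size and is closed under dependence on the past, so $Z(\cdot)$ restricts to a bi-Lipschitz bijection on it with constant Jacobian determinant. Lemma~\ref{lem:smooth} therefore applies to $\pi_i$, with constants independent of $i$ and $n$. Applied with a small enough tolerance, it yields the functions $\psi_i$ in \eqref{eq:smoothlocal}. This proves the claim.

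\paragraph{AMP.}
Now $\mu_n$ is Gaussian, and Mehler's formula reads
\begin{align*}
e^{-sN_n} u(y) = \E\, u\big( y e^{-s\Sigma^{-1}} + Y (\Id - e^{-2s\Sigma^{-1}})^{1/2} \big).
\end{align*}
It gives $\norm{\nabla^2 e^{-sN_n}u}_\op \le e^{-2s/L}\, e^{-sN_n} \norm{\nabla^2 u}_\op$. Center $u_n$ and take $\Psi_n = e^{-\delta N_n}\Gamma_n^k u_n$. By the spectral theorem, $\Psi_n$ is within $C\sqrt\delta + o(1)$ of $\Gamma_n^k\varphi_n$ in $H^1$. From $\Gamma_n^k = \int_0^\infty \frac{s^{k-1}}{(k-1)!} e^{-sN_n} \dd s$ we get $\norm{\nabla^2\Psi_n}_\op \le e^{-\delta N_n} w_n$ for functions $w_n \ge 0$ with $\E w_n^2 \le C\, \E\norm{\nabla^2 u_n}_\op^2 \to 0$. Shifting the Gaussian variable in Mehler's formula and using the Cauchy--Schwarz inequality,
\begin{align*}
\sup_{\norm{h} \le r} \big( e^{-\delta N_n} w_n(y + h) \big)^2 \le C_{\delta, r}\, e^{-\delta N_n}(w_n^2)(y).
\end{align*}
The right side has expectation $C_{\delta, r}\, \E w_n^2 \to 0$, which proves (b).

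In the stated example, each coordinate of $\Phi_n$ is, up to a constant, a bounded combination of terms $n^{-1/2}\ip{a, a'}$ with $a, a'$ among the columns $y_s$ and $f_s$. By the product rule its Hessian has operator norm at most $Cn^{-1/2}(1 + \max_{a,t}\norm{U_t^\top a}_\infty)$. Since $\sigma$ is odd, $\E a$ is $0$ or $c_s$. The $O(n)$ entries of $U_t^\top(a - \E a)$ are uniformly sub-Gaussian, so their maximum is $O(\sqrt{\log n})$ in $L^2$. Hence (b) applies with $u_n = \varphi_n$. \qed

\subsection{Proof for Marginals (Theorem~\ref{thm:marg})}

As in Section~\ref{sec:mainproof}, it suffices to treat $X^\eps$ with $K_\eps$. We apply Proposition~\ref{prop:transport} to $\cL(Y_I)$, $\Phi_n^I$ and $\cL(X_I^\eps)$. Hypothesis (i) passes to marginals.

\paragraph{Regularity.}
The rows $Y_i$ are independent, with densities $p_i$. Write $\Phi_n = \sum_i h_i(Y_i)$ as in Section~\ref{sec:flatproof}, so that $\Phi_n^I = \sum_i \E[h_i \mid Y_{i,I}]$. We have
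\begin{align*}
\nabla\, \E[h_i \mid Y_{i,I}] = \E[\nabla_I h_i \mid Y_{i,I}] + \cov(h_i, \nabla_I \log p_i \mid Y_{i,I}),
\end{align*}
and $\norm{\nabla\log p_i}_{L^4} \le C$. So $\Phi_n^I$ is bounded in $H^1$. For a product measure, $\Gamma$ acts on a sum over rows term by term. Lemma~\ref{lem:smooth} then gives flatness, with approximations that are sums over rows whose terms have uniformly vanishing Lipschitz constants.

\paragraph{Hypotheses (ii) and (iii).}
Given $Y_I$, the difference $\Phi_n - \Phi_n^I$ is a sum of independent centered terms. The sum of their fourth moments has expectation at most $C\sum_i \alpha_i^4 \to 0$. The same quantity bounds the variance of the conditional covariance, whose mean is $R_n(0) - R_n^I(0)$. By Lyapunov's theorem, the conditional law tends in probability to $\normal(0, R(0) - R^I(0))$. If $\lambda$ is continuous with compact support and $\lambda'$ is its convolution with this law, then $\E[\lambda(\Phi_n) \mid Y_I] - \lambda'(\Phi_n^I) \to 0$ in $L^1$. So (ii) passes to the marginal. Also $(\Phi_n, \Phi_n^I)$ has a Gaussian limit with cross-covariance $R^I(0)$, and \eqref{eq:lecam} gives (iii) with the same $K_\eps$. This proves the formula for the distance to $\cL(Y_I)$.

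\paragraph{Other Product Measures.}
It remains to bound from below the distance to a sequence $Y'$ with independent rows, and we may assume that this distance is bounded. Couple $X_I^\eps$ optimally to $Y'$. Couple $Y'$ to $Y_I$ by the product of optimal couplings of the rows. The latter coupling is optimal, so $\E\norm{Y' - Y_I}^2 \le C$.

Take the statistics $\Psi_n$ in \eqref{eq:contract} to be sums over rows, as above. Then $\Psi_n(Y') - \Psi_n(Y_I)$ is a sum of independent terms with total variance $o(1)\, \E\norm{Y' - Y_I}^2 \to 0$, and it is tight by \eqref{eq:contract}. So every limit law of $\Psi_n(Y')$ is a translate of the limit law of $\Psi_n(Y_I)$. Translating one of two centered laws increases their $W_2$ distance. Applying \eqref{eq:contract} to $X_I^\eps$ and $Y'$ therefore gives the same lower bound as in \eqref{eq:sandwich}. \qed

\subsection{Proof for an Odd Nonlinearity (Corollary~\ref{cor:odd})}

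Here $\Sigma = \Id$, $Y = Z$, and $B$ has $b$ on its superdiagonal and zeros elsewhere. We have $\Phi_n = n^{-1/2}\sum_i \phi(Y_i)$. For a single row $(z_1, \dots, z_T)$, with $f_0 = 0$, $f_1 = 1$ and $f_t = f(z_{t-1})$, the entries of the three blocks of $\phi$ are
\begin{align*}
z_s z_t - \delta_{st}, \qquad f_s f_t - \delta_{st}, \qquad d_{st} \coloneqq z_s f_t - b f_s f_{t-1}.
\end{align*}

\paragraph{A Covariance Identity.}
Consider centered, locally Lipschitz functions $\psi$ of a row whose gradients grow at most linearly. Apply the classical central limit theorem and \eqref{eq:lecam} to $X^\eps$, and let $\eps \to 0$. This shows that the sums $n^{-1/2}\sum_i \psi(X_i)$ have a joint centered Gaussian limit with covariance
\begin{align*}
[\psi, \psi'] = \E[\psi\psi'] + \ip{\E[\psi\phi], K\, \E[\psi'\phi]}.
\end{align*}
Any horizon covering the variables of $\psi$ and $\psi'$ may be used. Write $[\psi] = [\psi, \psi]$. Since $K(J - R_0) = \Id$,
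\begin{align}
\E[\chi\phi] = Ja \quad \Longrightarrow \quad [\psi, \chi - \ip{a, \phi}] = \E[\psi\chi] \ \text{ for all } \psi. \label{eq:SD}
\end{align}
We use \eqref{eq:SD} three times with horizon $u$. Below, $e_{su}$ denotes a matrix unit.

\paragraph{Second Moments.}
Let $\chi = \chi(z_u)$ be even and centered, and put $c = \frac12\E[\chi z_u^2]$. Then $\E[\chi\phi] = (2c\, e_{uu}, 0, 0) = J(0, c\, e_{uu}, 0)$. Taking $\psi = \chi + c(f_u^2 - 1)$ gives $[\chi] = \E\chi^2 + c^2 [f_u^2 - 1]$. The choices $\chi = f(z_u)^2 - 1$ and $\chi = z_u^2 - 1$ yield
\begin{align*}
[f_{u+1}^2 - 1] = \tau^2 + \rho^2 [f_u^2 - 1], \qquad [z_t^2 - 1] = 2 + [f_t^2 - 1] = 2 + \tau^2 \sum_{j=0}^{t-2} \rho^{2j}.
\end{align*}

\paragraph{First Moments.}
For $s < u$ take $\chi = z_s f(z_u) - b^2 z_u f(z_s)$. Then $\E[\chi\phi] = Ja$ with $a = (0, \frac12(b - b^3)(e_{su} + e_{us}), 0)$, and $\chi - \ip{a, \phi} = d_{s,u+1} - b^2 d_{u,s+1}$. Take $\psi = d_{s,u+1} + b^2 d_{u,s+1}$, for which $\E[\psi\chi] = 1 - b^4$. As $D(X)$ is symmetric, we obtain
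\begin{align*}
[d_{s,u+1}] - 1 = b^4 \big([d_{s+1,u}] - 1\big).
\end{align*}
Next take $\chi = z_u f_u$. Then $a = (0, \frac b2 (e_{u-1,u} + e_{u,u-1}), \frac12 e_{uu})$, with the middle entry omitted if $u = 1$. Here $\chi - \ip{a, \phi} = \frac12 d_{uu}$, so $[d_{uu}] = 2\,\E[d_{uu}\chi] = 2$. For odd $t$, the recursion leads from $d_{1t}$ to the diagonal in $(t-1)/2$ steps. Since $z_t = d_{t1}$, we get $[z_t] = 1 + b^{2t-2}$.

\paragraph{Evaluation.}
Replacing $A$ by $-A$ multiplies $x_t$ by $(-1)^t$. So $[z_t, z_t^2 - 1] = 0$ for odd $t$. With horizon $t$, $\E[\phi \mid z_t]$ involves only the orthonormal Hermite polynomials $h_1 = z_t$ and $h_2 = (z_t^2 - 1)/\sqrt2$. On their span, $\Gamma = \mathrm{diag}(1, \frac12)$ and $\Id + \cK = \mathrm{diag}([h_1], [h_2])$. Theorem~\ref{thm:marg} and Lemma~\ref{lem:det} give the limit $\sum_{j=1}^2 j^{-1}([h_j]^{1/2} - 1)^2$, which is \eqref{eq:odd}.

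Finally let $b = 0$ and $2 \le s \le t - 2$. The entries $d_{st} = z_s f(z_{t-1})$ and $d_{ts} = z_t f(z_{s-1})$ consist of Hermite products that occur in no other entry of $\phi$. So this pair of coordinates is invariant under $J$ and every $R(\omega)$. On it, $R(\omega) = r(\omega)\Id_2$ and $K = \left(\begin{smallmatrix} 0 & 1 \\ 1 & 0 \end{smallmatrix}\right)$, and it contributes $-\log(1 - r(\omega)^2)$ to the integrand in \eqref{eq:main}. There are $\binom{T-2}{2}$ such pairs, and the remaining eigenvalues contribute nonnegatively. \qed

\section{Further Technical Results}

\subsection{Gaussian Transport as a Determinant Integral}

\begin{lemma}\label{lem:det}
Let $\iota \colon \V \to \cH$ be linear and let $\cK = \iota K \iota^* \succeq -\Id$ be self-adjoint. For $0 \preceq H \preceq \kappa$ and $\omega > 0$, put $R_H(\omega) = \iota^* H^2 (H^2 + \omega^2)^{-1}\iota$.
\begin{enumerate}
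\item The integrand of $\cW(K, R_H)$ lies between $0$ and $(\dim\V)(1 + \norm{\cK}_\op)\log(1 + \kappa^2/\omega^2)$. Hence $\cW(K, R_H)$ is continuous along strongly convergent sequences of such $H$.
\item If $M$ has finite rank and $H = M^*M$, then $W_2^2\big(\normal(0, MM^*), \normal(0, M(\Id + \cK)M^*)\big) = \cW(K, R_H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q = H^2(H^2 + \omega^2)^{-1}$, so that $0 \preceq Q \preceq \theta \coloneqq \kappa^2/(\kappa^2 + \omega^2)$. The nonzero eigenvalues of $KR_H(\omega)$ are those of $Q^{1/2}\cK Q^{1/2}$, and they lie in $[-\theta, \theta\norm{\cK}_\op]$. On this interval, $0 \le x - \log(1 + x) \le -(1 + \norm{\cK}_\op)\log(1 - \theta)$. This gives the bound, which is integrable. Continuity follows by dominated convergence.

For the second claim, polar decomposition lets us assume $M = H^{1/2}$ and work on the range of $H$. The formula for the distance between Gaussian laws \cite{DL} gives
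\begin{align*}
W_2^2 = \tr(\cK H) - 2\tr\big[(H^2 + H\cK H)^{1/2} - H\big].
\end{align*}
For $a, a' \ge 0$ we have $\int_0^\infty \frac{a^2}{a^2 + \omega^2}\dd\omega = \frac{\pi a}{2}$ and $\int_0^\infty \log\frac{a^2 + \omega^2}{a'^2 + \omega^2}\dd\omega = \pi(a - a')$. Applied to eigenvalues, these turn the two traces into $\frac2\pi\int \tr(\cK Q)\dd\omega$ and $\frac1\pi\int\log\det(\Id + \cK Q)\dd\omega$. Cyclicity of the trace and of this determinant completes the proof.
\end{proof}

\subsection{Repairing a Coupling on a Small Event}

\begin{lemma}\label{lem:repair}
Let $\mu$ be $\kappa$-regular and $W_4(\nu, \mu) \le c$. For any coupling $(X, Y)$ of $\nu$ and $\mu$ and any event $E$ of probability $\delta$,
\begin{align*}
W_2^2(\nu, \mu) \le \E\big[\norm{X - Y}^2 \mathbf 1_{E^c}\big] + C_{c,\kappa}\sqrt\delta.
\end{align*}
\end{lemma}

\begin{proof}
Assume $\delta>0$. Let $\nu' \le \nu/\delta$ and $\mu' \le \mu/\delta$ be the laws of $X$ and $Y$ given $E$. Reweight a $W_4$-optimal coupling of $\nu$ and $\mu$ by $\mathrm d\nu'/\mathrm d\nu$. This couples $\nu'$ to some $\mu'' \le \mu/\delta$ and shows that $W_2(\nu', \mu'') \le c\,\delta^{-1/4}$. By Talagrand's inequality, both $\mu'$ and $\mu''$ are within $\sqrt{2\kappa\log(1/\delta)}$ of $\mu$. Hence $\delta\, W_2^2(\nu', \mu') \le C_{c,\kappa}\sqrt\delta$. Keep the given coupling off $E$, and use an optimal coupling of $\nu'$ and $\mu'$ on $E$.
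\end{proof}

\subsection{Uniform Smooth Approximation}

\begin{lemma}\label{lem:smooth}
Let $Z$ be a bi-Lipschitz bijection of $\R^d$ with constant Jacobian determinant, and let $g \sim \normal(0, \Id_d)$. Let $\pi$ be the law of some of the coordinates of $Z^{-1}(g)$, with inverse Langevin operator $\Gamma_\pi$. For each centered $h \in L^2(\pi)$ and $\delta > 0$ there is a smooth centered $\psi$ with
\begin{align*}
\norm{\psi - \Gamma_\pi h}_{H^1(\pi)} \le \delta\norm{h}_{L^2}, \qquad \sup\norm{\nabla\psi} + \sup\norm{\nabla^2\psi}_\op \le C_\delta\norm{h}_{L^2}.
\end{align*}
The constant depends only on $\delta$, $d$, and the Lipschitz constants of $Z$ and $Z^{-1}$.
\end{lemma}

\begin{proof}
Translate so that $Z(0) = 0$, take $\norm{h}_{L^2} = 1$, and let $u = \Gamma_\pi h$. Then $\norm{u}_{H^1} \le C$. The density of $Z^{-1}(g)$ is proportional to $e^{-\norm{Z(y)}^2/2}$. Integrating out coordinates shows that the density $p$ of $\pi$, its reciprocal, and its gradient are bounded on each ball, with constants of the stated kind.

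Gaussian integration by parts gives $\E[\norm{g}^2 w(g)^2] \le 2d\,\E w^2 + 4\,\E\norm{\nabla w}^2$. Hence $\int \norm{y}^2 u^2 p \le C$. Let $0\le\vartheta\le1$ be smooth, zero on the ball of radius $r \ge 1$ and one outside the ball of radius $2r$, with $\norm{\nabla\vartheta} \le 2/r$. Testing \eqref{eq:ibp} with $\vartheta^2 u$ gives
\begin{align*}
\int \norm{\nabla(\vartheta u)}^2 p = \int \vartheta^2 u h\, p + \int \norm{\nabla\vartheta}^2 u^2 p \le C/r.
\end{align*}
Also $\Delta u = -h - \ip{\nabla\log p, \nabla u}$ in the sense of distributions. So the compactly supported function $(1 - \vartheta)u$ and its Laplacian are bounded by $C_r$ in unweighted $L^2$, and therefore so are its second derivatives. Mollify it at scale $a\le1$. This changes its gradient by at most $C_r a$ in $L^2(\pi)$, and the first two derivatives of the result are bounded by $C_{r,a}$. Choose $r$ large and then $a$ small, subtract the mean, and apply the Poincar\'e inequality.
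\end{proof}

\end{document}
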